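# Classical communication without undetected errors over optical quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the classical capacity of a phase-insensitive Gaussian channel survives if the receiver may abstain, with vanishing probability, but may never announce a wrong message. Any noise beyond the quantum limit makes this impossible, and the case of pure output states is known. We treat the remaining channel, the quantum-limited amplifier of gain $G>1$, over which Gaussian codewords achieve nothing. Under a photon-number occupation constraint, we show that the price of never erring tends to exactly $\log G$ per mode at high photon number, while at low photon number the full classical capacity per photon is attained. The low-photon result depends on exponentially improbable components of the codewords above the photon-number cutoff. If these are forbidden, the capacity per photon drops by exactly the factor $G$. Under such a strict cutoff we also prove, at every positive photon number, a strong converse bound that is strictly below the classical capacity and is achievable to within one bit. The exact capacities at intermediate photon numbers remain open.

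## I. Introduction

Below the classical capacity of a quantum channel, the probability of a decoding error can be made to vanish as the number of channel uses grows. At any finite blocklength, however, the receiver may still be wrong without knowing it. A more demanding receiver announces a message only when it is certain, and otherwise declares a failure. We call such a receiver *unambiguous*, and we call the largest rate at which its failure probability can vanish the *unambiguous capacity*.

For classical channels this quantity is known as the zero-undetected-error, or erasures-only, capacity [1]–[4]. No single-letter formula for it is known in general, and the problem contains the Sperner capacity of directed graphs as a limiting case [5]. For quantum channels, the closest earlier result known to us is due to Takeoka, Krovi, and Guha [6]. They showed that unambiguous decoding attains the Holevo capacity of classical-quantum channels with *pure* outputs, such as a pure-loss channel fed with coherent states.

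Here we pose the question for phase-insensitive Gaussian channels. Their classical capacities were found in [7], [8]. Roy Bardhan, García-Patrón, Wilde, and Winter [9], extending [10], proved a strong converse for them under a *photon-number occupation constraint*. This constraint requires that $n$ input modes carry more than $\lceil nN\rceil$ photons only with a probability $\delta_1(n)\to0$. Adesso, Lami, and Giovannetti [11] recently found the capacity of every single-mode Gaussian channel, together with an exponential strong converse under the *strict cutoff* $\delta_1=0$. For ordinary decoding, both constraints give the same capacity [11, Sec. VI-C].

The unambiguous capacity vanishes unless the channel is quantum-limited (see Section III). Apart from pure loss, this leaves the quantum-limited amplifier of gain $G>1$. All of its outputs are mixed, and its classical capacity is
$$
C(N)=g(GN+G-1)-g(G-1),\qquad g(y)\equiv(y+1)\log(y+1)-y\log y. \tag{1}
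$$
The coherent states that attain (1) produce outputs of full support, so they are useless to an unambiguous receiver.

Let $C_u(N)$ denote the unambiguous capacity of this amplifier under the occupation constraint, and let $C_u^0(N)$ denote it under the strict cutoff. We prove three results. First, for every $N>0$,
$$
\max\{0,\,g(N)-g(G-1)\}\le C_u^0(N)\le g(N+G-1)-g(G-1). \tag{2}
$$
The two sides differ by at most one bit. The right side is the classical capacity of a channel that adds the amplifier's noise but provides no gain. Second, at fixed $G$,
$$
\lim_{N\to\infty}\,[C(N)-C_u(N)]=\lim_{N\to\infty}\,[C(N)-C_u^0(N)]=\log G. \tag{3}
$$
Third,
$$
\lim_{N\to0}\frac{C_u(N)}{C(N)}=1,\qquad \lim_{N\to0}\frac{C^0_u(N)}{C(N)}=\frac1G. \tag{4}
$$
The first limit in (4) is attained with $\delta_1(n)$ exponentially small in $n$. Thus the allowance $\delta_1$ of [9], which has no effect on the ordinary capacity, changes the unambiguous capacity by a factor that is arbitrarily large at high gain.

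The proofs rest on the fact that the amplifier, up to a change of scale, multiplies the Bargmann function of its input by a polynomial. Unambiguous decoding then becomes a question about polynomial ideals. Section II sets up this description. Section III proves the converse bounds, and Section IV constructs codes and deduces (2)–(4). Section V lists the questions that remain.

## II. Preliminaries

Logarithms are natural. For $n$ modes, $\hat n$ is the total photon number and $\Pi_r$ projects onto $\hat n\le r$. We write
$$
d_r\equiv\operatorname{Tr}\Pi_r=\binom{n+r}{n},\qquad s_r\equiv\binom{n+r-1}{n-1},
$$
so that $s_r$ is the dimension of the $r$-photon subspace. For fixed $y>0$, both $\log d_{\lceil ny\rceil}$ and $\log s_{\lceil ny\rceil}$ equal $ng(y)+O(\log n)$. We denote displacement operators by $D(\zeta)$, coherent states by $|\zeta\rangle$, and the $n$-mode thermal state with $y$ photons per mode by $\theta_y$.

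### A. Phase-insensitive Gaussian channels

A phase-insensitive Gaussian channel $\mathcal P$ acts on covariance matrices as $V\mapsto\tau V+\nu I$, where $\tau\ge0$, $\nu\ge|\tau-1|$, and the vacuum has $V=I$. It is quantum-limited if $\nu=|\tau-1|$. It is then a pure-loss channel if $\tau\le1$, and an amplifier of gain $G=\tau$ if $\tau>1$.

We write $\mathcal E_\eta$ for $n$ uses of the pure-loss channel of transmissivity $\eta$, and $\mathcal A$ for $n$ uses of the quantum-limited amplifier of gain $G$. Throughout,
$$
c\equiv G-1,\qquad x\equiv c/G.
$$
The vacuum output of $\mathcal A$ is
$$
\theta_c=(1-x)^nx^{\hat n}=(1-x)^{n+1}\sum_{r\ge0}x^r\,\Pi_r. \tag{5}
$$

We will use the multimode majorization theorem [12, Theorem 1(i)]. It states that for every phase-insensitive $\mathcal P$, every $n$-mode state $\rho$, and every concave $\varphi$ on $[0,1]$ with $\varphi(0)=0$,
$$
\operatorname{Tr}\varphi\big(\mathcal P^{\otimes n}(\rho)\big)\ge\operatorname{Tr}\varphi\big(\mathcal P^{\otimes n}(|0\rangle\langle0|)\big). \tag{6}
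$$

### B. Unambiguous codes

An unambiguous code with $M$ messages consists of $n$-mode states $\rho_m$ and operators $\Lambda_m\ge0$, with $\sum_m\Lambda_m\le I$, such that
$$
\operatorname{Tr}\{\Lambda_{m'}\mathcal P^{\otimes n}(\rho_m)\}=0\qquad\text{for all }m'\ne m. \tag{7}
$$
Its success probability and its weight above the cutoff are
$$
p_{\rm succ}\equiv\frac1M\sum_m\operatorname{Tr}\{\Lambda_m\mathcal P^{\otimes n}(\rho_m)\},\qquad
\delta_1\equiv1-\frac1M\sum_m\operatorname{Tr}\{\Pi_{\lceil nN\rceil}\rho_m\}.
$$
The capacity $C_u(N)$ is the supremum of $\liminf_n\frac1n\log M$ over sequences of unambiguous codes with $p_{\rm succ}\to1$ and $\delta_1\to0$. Requiring $\delta_1=0$ defines $C_u^0(N)$. By the strong converse of [9],
$$
C_u^0(N)\le C_u(N)\le C(N). \tag{8}
$$

In converse proofs we may take the codewords to be pure. Replacing $\rho_m$ by an eigenvector with nonzero eigenvalue preserves (7) and any strict cutoff. By linearity, the eigenvectors can be chosen so that $p_{\rm succ}-\delta_1$ does not decrease.

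### C. The amplifier in the Bargmann representation

We identify $n$-mode vectors with entire functions on $\mathbb C^n$ [13]. The norm is $\|f\|^2=\int|f(z)|^2e^{-|z|^2}dz$, where $dz$ is Lebesgue measure divided by $\pi^n$. The number state $|\alpha\rangle$, for a multi-index $\alpha$, is $z^\alpha/\sqrt{\alpha!}$, so the range of $\Pi_r$ consists of the polynomials of degree at most $r$. For coherent states, $\langle\bar w|f\rangle=f(w)e^{-|w|^2/2}$. We abbreviate $\mathcal A(|f\rangle\langle f|)$ to $\mathcal A(f)$, and likewise for other channels.

Define the operator $X_f$ by
$$
(X_fq)(z)\equiv G^{-n/2}f(z/\sqrt G)\,q(\sqrt x\,z). \tag{9}
$$
The maps $f\mapsto X_f|\alpha\rangle$ are the standard Kraus operators of the amplifier [14]. Hence
$$
\mathcal A(f)=X_fX_f^\dagger,
$$
and $X_f$ has Hilbert–Schmidt norm $\|f\|$. Substituting $z=\sqrt G\,w$ in the inner product gives
$$
X_f^\dagger X_{f'}=\int\overline{f(w)}f'(w)\,e^{-|w|^2}\,|\sqrt c\,\bar w\rangle\langle\sqrt c\,\bar w|\,dw. \tag{10}
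$$
In particular, $X_f^\dagger X_f=\mathcal H_c(f)$, where
$$
\mathcal H_y(f)\equiv\int|f(w)|^2e^{-|w|^2}\,|\sqrt y\,\bar w\rangle\langle\sqrt y\,\bar w|\,dw. \tag{11}
$$
The channel $\mathcal H_y$ heterodynes each mode and prepares a coherent state. It is a tensor power of a phase-insensitive Gaussian channel, and it maps $|\zeta\rangle$ to $\theta_y$ displaced by $\sqrt y\,\zeta$. Comparing actions on coherent states gives the identity
$$
\mathcal H_c=\mathcal A\circ\mathcal E_x, \tag{12}
$$
which is central to [7].

For an unambiguous code over $\mathcal A$ with pure codewords $f_m$, put $X_m\equiv X_{f_m}$ and $\Omega_m\equiv X_m^\dagger\Lambda_mX_m$. Then
$$
\Lambda_{m'}X_m=0\ \ (m'\neq m),\qquad 0\le\Omega_m\le\mathcal H_c(f_m),\qquad p_{\rm succ}=\frac1M\sum_m\operatorname{Tr}\Omega_m. \tag{13}
$$

## III. Strong converse bounds for unambiguous decoding

If $M\ge2$ and all outputs have full support, then (7) forces every $\Lambda_m$ to vanish. This has two consequences, which fix the scope of the problem.

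- *The channel must be quantum-limited.* If $\nu>|\tau-1|$, then $\mathcal P$ is a quantum-limited channel followed by a nondegenerate Gaussian random displacement. A vector in the kernel of an output would be orthogonal to all displacements of some nonzero vector. Such a vector is zero, because the displacement operators act irreducibly. Hence $C_u=0$.

- *Gaussian codewords are useless for the amplifier.* Let $\Sigma$ be the symplectic form and $V$ the input covariance matrix. The output satisfies $GV+cI+i\Sigma=G(V+i\Sigma)+c(I-i\Sigma)$. The two matrices in parentheses are positive semidefinite, and their sum $V+I$ is positive definite. So every symplectic eigenvalue of the output exceeds one, and a Gaussian output has full support.

From now on the channel is the quantum-limited amplifier with $G>1$, and the codewords are arbitrary.

### A. Strict cutoff

For an ideal $J\subseteq\mathbb C[z_1,\dots,z_n]$, let $Q_J$ project onto the orthogonal complement of $J$. Let
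$$
h_J(r)\equiv d_r-\dim(J\cap\operatorname{ran}\Pi_r)
$$
be its affine Hilbert function. For $s>0$, the dilated ideal $J[s]\equiv\{q:q(s\,\cdot)\in J\}$ has the same Hilbert function as $J$.

Our first lemma bounds the weight of any amplifier output outside an ideal in terms of $h_J$ alone. The idea of iterating (12) until the input becomes the vacuum is taken from [7], [8].

**Lemma 1.** *For every ideal $J$ and every $n$-mode state $\rho$,*
$$
\operatorname{Tr}\{Q_J\mathcal A(\rho)\}\le(1-x)^{n+1}\sum_{r\ge0}x^rh_J(r). \tag{14}
$$

*Proof.* Let $J'=J[\sqrt x]$. If $q\in J'$ and $f$ is a polynomial, then (9) shows that $X_fq\in J$. By continuity in $f$, we have $Q_JX_fq=0$ for every vector $f$. Hence $Q_JX_f=Q_JX_fQ_{J'}$, and
$$
\operatorname{Tr}\{Q_J\mathcal A(f)\}=\|Q_JX_fQ_{J'}\|_2^2\le\operatorname{Tr}\{Q_{J'}X_f^\dagger X_f\}=\operatorname{Tr}\{Q_{J'}\mathcal A(\mathcal E_x(f))\}.
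$$
The last equality is (12). By linearity the inequality holds for mixed inputs, so it can be iterated. After $t$ steps, with $J^{(t)}=J[x^{t/2}]$,
$$
\operatorname{Tr}\{Q_J\mathcal A(\rho)\}\le\operatorname{Tr}\{Q_{J^{(t)}}\mathcal A(\mathcal E_{x^t}(\rho))\}\le\operatorname{Tr}\{Q_{J^{(t)}}\theta_c\}+\big\|\mathcal E_{x^t}(\rho)-|0\rangle\langle0|\big\|_1 .
$$
The vacuum probability of $\mathcal E_{x^t}(\rho)$ is $\operatorname{Tr}\{\rho(1-x^t)^{\hat n}\}$, which tends to one. The last term therefore vanishes as $t\to\infty$.

Finally, $Q_{J^{(t)}}$ annihilates a subspace of $\operatorname{ran}\Pi_r$ of codimension $h_J(r)$, so $\operatorname{Tr}\{Q_{J^{(t)}}\Pi_r\}\le h_J(r)$. Inserting (5) proves (14). ∎

**Theorem 1.** *Every unambiguous code for the amplifier whose codewords have at most $k$ photons satisfies*
$$
p_{\rm succ}\le(1-x)^{n+1}\sum_{r\ge0}x^r\min\Big\{d_r,\frac{d_{k+r}}M\Big\}\le\frac1M\Big(\frac G{G-1}\Big)^k. \tag{15}
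$$
*If $k=\lceil nN\rceil$ and $M\ge e^{nR}$ with $R>g(N+c)-g(c)$, then $p_{\rm succ}$ decays exponentially in $n$.*

*Proof.* The pure codewords $f_m$ are polynomials of degree at most $k$. Let $J_m$ be the ideal of those polynomials $q$ for which $qf_m$ lies in the ideal generated by the other codewords.

We first bound the Hilbert functions of these ideals. Fix $r$, and choose a complement $W_m$ of $J_m\cap\operatorname{ran}\Pi_r$ in $\operatorname{ran}\Pi_r$. Consider the map
$$
\bigoplus_mW_m\to\operatorname{ran}\Pi_{k+r},\qquad(q_m)\mapsto\sum_mq_mf_m .
$$
It is injective, because $\sum_mq_mf_m=0$ implies $q_m\in J_m$ for every $m$. Therefore
$$
\frac1M\sum_mh_{J_m}(r)\le\min\{d_r,\,d_{k+r}/M\}. \tag{16}
$$

Next let $J_m'=J_m[\sqrt c]$. Equation (9) can be written as
$$
(X_mq)(z)=G^{-n/2}\big[f_m\cdot q(\sqrt c\,\cdot)\big](z/\sqrt G).
$$
For $q\in J_m'$, the vector $X_mq$ is thus a sum of vectors in the ranges of the operators $X_{m'}$ with $m'\ne m$. By (13), $\Lambda_mX_mq=0$. Hence $\Omega_m=Q_{J_m'}\Omega_mQ_{J_m'}$, and
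$$
\operatorname{Tr}\Omega_m\le\operatorname{Tr}\{Q_{J_m'}\mathcal H_c(f_m)\}=\operatorname{Tr}\{Q_{J_m'}\mathcal A(\mathcal E_x(f_m))\}.
$$
Lemma 1 and (16) give the first inequality in (15). The second follows from $\sum_rx^rd_r=(1-x)^{-n-1}$.

For the last claim, observe that $(1-x)^{n+1}x^rd_r$ is the distribution of a sum $S$ of $n+1$ independent geometric variables of mean $c$. Also, $d_{k+r}/d_r$ is nonincreasing in $r$. Taking $r_0=\lceil n(c-\delta)\rceil$ with $0<\delta<c$, we obtain
$$
p_{\rm succ}\le\Pr\{S<r_0\}+\frac{d_{k+r_0}}{Md_{r_0}}.
$$
The first term decays exponentially by the Chernoff bound. The second does so once $\delta$ is small enough that $R>g(N+c-\delta)-g(c-\delta)$. ∎

### B. Occupation constraint

Theorem 1 cannot be extended to $\delta_1>0$ by truncating the codewords, because truncation destroys (7). In fact, Theorem 4 below shows that its rate bound is false under the occupation constraint when $N$ is small. We therefore replace the dimension count (16) by a count of eigenvalues above a threshold.

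For a trace-class operator $A\ge0$ and $t>0$, define
$$
F_t(A)\equiv\operatorname{Tr}\min(A,t)=\min_{0\le Q\le I}\big[t\operatorname{Tr}Q+\operatorname{Tr}\{(I-Q)A\}\big]. \tag{17}
$$
The second expression shows that $F_t$ is monotone and concave. The first shows that it depends only on the nonzero eigenvalues, is additive on direct sums, and satisfies $F_{st}(sA)=sF_t(A)$. The remainder $\operatorname{Tr}A-F_t(A)=\operatorname{Tr}(A-t)_+$ is also monotone in $A$, and it does not increase when $A$ is compressed by a projector.

Fix $\varepsilon\in(0,\frac12)$. Let $\Phi$ be the following completely positive map. It splits every mode into three arms with intensity fractions $\varepsilon$, $1-2\varepsilon$, and $\varepsilon$. It then projects the first arm onto the vacuum, discards the second, and keeps the third. The map $\Psi\equiv\Phi\circ\mathcal E_{1-\varepsilon}$ satisfies
$$
\Psi(|\zeta\rangle\langle\zeta|)=e^{-\varepsilon(1-\varepsilon)|\zeta|^2}\,\big|\sqrt{\varepsilon(1-\varepsilon)}\,\zeta\big\rangle\big\langle\sqrt{\varepsilon(1-\varepsilon)}\,\zeta\big|. \tag{18}
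$$
Define the constants
$$
c_\varepsilon\equiv\frac{(1-\varepsilon)c}{1+\varepsilon c},\qquad
E\equiv\Big(\sqrt{c(N+2)}+\sqrt{2/\varepsilon}\Big)^2,\qquad
K\equiv\frac{\varepsilon E}{1-2\varepsilon}+\frac1\varepsilon\log\frac1\varepsilon. \tag{19}
$$
The next lemma takes the place of Lemma 1.

**Lemma 2.** *Let $\delta>0$, $t_1=e^{-nK}$, and $t_2=e^{-n[g(c_\varepsilon)-\delta]}$. For every unit vector $f$ and every operator $0\le\Omega\le\mathcal H_c(f)$,*
$$
F_{t_1t_2}(\Psi(\Omega))\ge t_1\big[\operatorname{Tr}\Omega-\langle f|(I-\Pi_{\lceil nN\rceil})|f\rangle-\delta_2(n)\big],
$$
*where $\delta_2(n)$ decays exponentially in $n$ and does not depend on $f$ or $\Omega$.*

*Proof.* We realize $\mathcal E_{1-\varepsilon}$ by a beamsplitter and heterodyne the reflected light. The Kraus operators $W_\gamma$, for $\gamma\in\mathbb C^n$, act as
$$
W_\gamma|\zeta\rangle=\varepsilon^{n/2}\langle\sqrt\varepsilon\gamma|\sqrt\varepsilon\zeta\rangle\,|\sqrt{1-\varepsilon}\,\zeta\rangle .
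$$
Put $\sigma=\mathcal H_c(f)$ and $p(\gamma)=\operatorname{Tr}\{W_\gamma\sigma W_\gamma^\dagger\}>0$. Define
$$
\sigma_\gamma=W_\gamma\sigma W_\gamma^\dagger/p(\gamma),\qquad\Omega_\gamma=W_\gamma\Omega W_\gamma^\dagger/p(\gamma)\le\sigma_\gamma .
$$
Also put $\gamma'=\sqrt{1-\varepsilon}\,\gamma$ and $P_\gamma=D(\gamma')\Pi_{\lfloor n/\varepsilon\rfloor}D(\gamma')^\dagger$. We need four facts.

*(i) The outcome is rarely large.* By (11), $\gamma$ is distributed as $\sqrt c\,\bar w+\xi/\sqrt\varepsilon$. Here $w$ and $\xi$ are independent, with densities $|f(w)|^2e^{-|w|^2}$ and $e^{-|\xi|^2}$.

Expand $f$ into its homogeneous parts, which are orthogonal on every sphere. This shows that $|w|^2$ is a mixture of Gamma variables of shape $n+l$, where $l$ follows the photon-number distribution of $f$. If $|w|^2\le n(N+2)$ and $|\xi|^2\le2n$, then $|\gamma|^2\le nE$. By the Chernoff bound, $\Pr\{|\gamma|^2>nE\}$ is therefore at most $\langle f|(I-\Pi_{\lceil nN\rceil})|f\rangle$ plus an exponentially small term.

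*(ii) The conditional state is localized.* Given $w$ and $\xi$, the transmitted light is a coherent state of amplitude $\gamma'-\sqrt{(1-\varepsilon)/\varepsilon}\,\xi$. Thus
$$
\int p(\gamma)\,D(\gamma')^\dagger\sigma_\gamma D(\gamma')\,d\gamma=\theta_{1/\varepsilon-1}.
$$
It follows that $\int p(\gamma)\operatorname{Tr}\{(I-P_\gamma)\sigma_\gamma\}\,d\gamma$ is exponentially small.

*(iii) The conditional state has little weight on large eigenvalues.* Up to normalization, $\sigma_\gamma$ equals
$$
\int\big|f(w)\,e^{\varepsilon\sqrt c\sum_i\gamma_iw_i}\big|^2e^{-(1+\varepsilon c)|w|^2}\,\big|\sqrt{(1-\varepsilon)c}\,\bar w\big\rangle\big\langle\sqrt{(1-\varepsilon)c}\,\bar w\big|\,dw .
$$
Changing variables to $\sqrt{1+\varepsilon c}\,w$ shows that $\sigma_\gamma=\mathcal H_{c_\varepsilon}(f_\gamma)$ for some unit vector $f_\gamma$. Applying (6) with $\varphi=\min(\cdot,t_2)$ gives
$$
\operatorname{Tr}(\sigma_\gamma-t_2)_+\le\operatorname{Tr}(\theta_{c_\varepsilon}-t_2)_+ .
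$$
The right side is exponentially small, because $\theta_{c_\varepsilon}$ is a product of $n$ geometric distributions, each of entropy $g(c_\varepsilon)$.

*(iv) The map $\Phi$ damps localized states by a controlled amount.* In the definition of $\Phi$, replace the discarding of the second arm by a projection onto the coherent state of amplitude $(1-\varepsilon)\gamma'/\sqrt{1-2\varepsilon}$. This defines a contraction $T_\gamma$ with $\Phi(A)\ge T_\gamma AT_\gamma^\dagger$ for all $A\ge0$. Completing the square gives
$$
\langle\zeta|T_\gamma^\dagger T_\gamma|\zeta\rangle=\exp\Big(-\frac{\varepsilon(1-\varepsilon)}{1-2\varepsilon}|\gamma'|^2-(1-\varepsilon)|\zeta-\gamma'|^2\Big).
$$
A bounded operator is determined by its coherent-state expectations. Hence
$$
T_\gamma^\dagger T_\gamma=e^{-\varepsilon(1-\varepsilon)|\gamma'|^2/(1-2\varepsilon)}\,D(\gamma')\,\varepsilon^{\hat n}D(\gamma')^\dagger ,
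$$
and so $T_\gamma^\dagger T_\gamma\ge t_1P_\gamma$ whenever $|\gamma|^2\le nE$.

We now combine these facts. For $|\gamma|^2\le nE$, fact (iv) and the properties of $F_t$ give
$$
\begin{aligned}
F_{t_1t_2}(\Phi(\Omega_\gamma))&\ge F_{t_1t_2}\big(\Omega_\gamma^{1/2}T_\gamma^\dagger T_\gamma\Omega_\gamma^{1/2}\big)\ge t_1F_{t_2}(P_\gamma\Omega_\gamma P_\gamma)\\
&\ge t_1\big[\operatorname{Tr}\Omega_\gamma-\operatorname{Tr}\{(I-P_\gamma)\sigma_\gamma\}-\operatorname{Tr}(\sigma_\gamma-t_2)_+\big].
\end{aligned}
$$
The last step uses $\Omega_\gamma\le\sigma_\gamma$ twice. By concavity,
$$
F_{t_1t_2}(\Psi(\Omega))\ge\int p(\gamma)\,F_{t_1t_2}(\Phi(\Omega_\gamma))\,d\gamma .
$$
Restrict this integral to $|\gamma|^2\le nE$. Since $\operatorname{Tr}\Omega_\gamma\le1$ and $\int p(\gamma)\operatorname{Tr}\Omega_\gamma\,d\gamma=\operatorname{Tr}\Omega$, facts (i)–(iii) prove the lemma. ∎

**Theorem 2.** *Let $\varepsilon\in(0,\frac12)$, let $c_\varepsilon$ and $K$ be as in (19), and put*
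$$
\kappa\equiv\varepsilon(1-\varepsilon)c,\qquad\lambda\equiv\frac{1+2\kappa}{1+\kappa},\qquad N_\varepsilon\equiv\frac{K+1}{\log\lambda}.
$$
*For every $R>g(N_\varepsilon)-g(c_\varepsilon)$ there is $a>0$ such that, for all large $n$, every unambiguous code for the amplifier with $M\ge e^{nR}$ satisfies*
$$
p_{\rm succ}\le\delta_1+e^{-an}.
$$

*Proof.* For any vectors $q_1,\dots,q_M$, put $v=\sum_mX_mq_m$. By (13),
$$
\|v\|^2\ge\sum_m\langle v|\Lambda_m|v\rangle=\sum_m\langle q_m|\Omega_m|q_m\rangle .
$$
This is the block-operator inequality
$$
\big[X_m^\dagger X_{m'}\big]_{m,m'}\ge\bigoplus_m\Omega_m, \tag{20}
$$
a form of the known Gram-matrix condition for unambiguous discrimination [15], [16]. It is preserved when the completely positive map $\Psi$ is applied to every block.

By (10) and (18),
$$
\Psi(X_m^\dagger X_{m'})=\int\overline{f_m(w)}f_{m'}(w)\,e^{-(1+\kappa)|w|^2}|\sqrt\kappa\,\bar w\rangle\langle\sqrt\kappa\,\bar w|\,dw=Y_m^\dagger Y_{m'},
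$$
where
$$
(Y_mq)(z)\equiv(1+2\kappa)^{-n/2}f_m\Big(\frac z{\sqrt{1+2\kappa}}\Big)\,q\Big(\frac{\sqrt\kappa\,z}{\sqrt{1+2\kappa}}\Big).
$$
The operator $\lambda^{\hat n/2}$ dilates the argument of a function by $\sqrt\lambda$. Summing $\|\lambda^{\hat n/2}Y_m|\alpha\rangle\|^2$ over number states and substituting $w=\sqrt{\lambda/(1+2\kappa)}\,z$, we find
$$
\operatorname{Tr}\{\lambda^{\hat n}Y_mY_m^\dagger\}=\lambda^{-n}\int|f_m(w)|^2e^{[\kappa-(1+2\kappa)/\lambda]|w|^2}dw=\lambda^{-n}\le1 .
$$
This holds whatever the photon-number tails of $f_m$ may be. It implies $\operatorname{Tr}\{(I-\Pi_L)Y_mY_m^\dagger\}\le\lambda^{-L}$ for every $L$.

The block operator $[Y_m^\dagger Y_{m'}]$ has the same nonzero eigenvalues as $\sum_mY_mY_m^\dagger$. Using (20), and then (17) with $Q=\Pi_L$, we obtain
$$
\sum_mF_{t_1t_2}(\Psi(\Omega_m))\le F_{t_1t_2}\Big(\sum_mY_mY_m^\dagger\Big)\le t_1t_2\,d_L+M\lambda^{-L}.
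$$
Take $L=\lceil nN_\varepsilon\rceil$, so that $\lambda^{-L}\le t_1e^{-n}$. Applying Lemma 2 and dividing by $Mt_1$ gives
$$
p_{\rm succ}\le\delta_1+\delta_2(n)+e^{-n}+e^{-n[R-g(N_\varepsilon)+g(c_\varepsilon)-\delta]+O(\log n)} .
$$
A sufficiently small $\delta$ completes the proof. ∎

## IV. Achievable rates for unambiguous decoding

### A. High photon number

By (9), the amplifier moves the zeros of a Bargmann function radially outward and never removes them. We will assign a direction in $\mathbb C^n$ to each message, and make each codeword vanish to high order along the directions of all other messages.

The decoding operators must then have exactly prescribed supports, which a square-root measurement would not respect. The next lemma supplies them. Its proof adapts the barrier method of Batson, Spielman, and Srivastava [17], which was extended to summands of higher rank in [18].

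**Lemma 3.** *Let $(B_m,\sigma_m)$, for $m=1,\dots,M$, be independent random pairs on a space of dimension $d$. Suppose that $B_m$ is a projector of rank $s$ and that $\sigma_m$ is a state commuting with $B_m$. Suppose also that $\operatorname{Tr}\{B_m\sigma_m\}=\beta$ is constant and that $\mathbb E\,\sigma_m=I/d$. If $Ms/d\le\mu$, then there are random operators $\Lambda_m=B_m\Lambda_mB_m\ge0$ with $\sum_m\Lambda_m\le I$ and*
$$
\mathbb E\operatorname{Tr}\{\Lambda_m\sigma_m\}\ge\frac{\beta^2}{(1+\sqrt\mu)^2}.
$$

*Proof.* We may assume $\beta>0$. Put $\Delta=\sqrt\mu/M$. We construct operators $A_m=B_mA_mB_m\ge0$ one after another, so that $S_m=A_1+\dots+A_m$ satisfies
$$
S_m<(1+m\Delta)I,\qquad\operatorname{Tr}\big[(1+m\Delta)I-S_m\big]^{-1}\le d. \tag{21}
$$
This holds for $S_0=0$. Given (21) for $m-1$, let $Z=[(1+m\Delta)I-S_{m-1}]^{-1}$. Since $(y-\Delta)^{-1}\ge y^{-1}+\Delta y^{-2}$ for $y>\Delta$, we have
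$$
\operatorname{Tr}Z+\Delta\operatorname{Tr}Z^2\le d .
$$
Set $Y=sZ^2/(\Delta\operatorname{Tr}Z^2)$, so that $\operatorname{Tr}Y\le\sqrt\mu\,d$. Let $A_m$ be the inverse of $B_m(Z+Y)B_m$ on the range of $B_m$. The Woodbury identity gives
$$
(Z^{-1}-A_m)^{-1}=Z+ZB_m(B_mYB_m)^{-1}B_mZ .
$$
This operator is positive definite, and its trace is $\operatorname{Tr}Z+\Delta\operatorname{Tr}Z^2\le d$. Thus (21) holds for $m$.

The Cauchy–Schwarz inequality and $B_m\sigma_mB_m\le\sigma_m$ give
$$
\beta^2\le\operatorname{Tr}\{\sigma_mA_m\}\,\operatorname{Tr}\{\sigma_m(Z+Y)\}.
$$
The operators $Z$ and $Y$ depend only on the earlier pairs, so the last factor has expectation at most $1+\sqrt\mu$. By Jensen's inequality, $\mathbb E\operatorname{Tr}\{\sigma_mA_m\}\ge\beta^2/(1+\sqrt\mu)$. The operators $\Lambda_m=A_m/(1+\sqrt\mu)$ have the required properties. ∎

**Theorem 3.** *Let $n\ge2$ and $r\le k$, and suppose that $\mu\equiv Ms_r/s_k<1$. Let $\beta$ be the probability that a sum of $n-1$ independent geometric variables of mean $c$ is at most $r$. Then there is an unambiguous code for the amplifier with $M$ codewords, each having exactly $k$ photons, such that*
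$$
p_{\rm succ}\ge\frac{\beta^2}{(1+\sqrt\mu)^2}-\sqrt\mu . \tag{22}
$$
*Consequently, $C_u^0(N)\ge g(N)-g(c)$.*

*Proof.* A unit vector $u\in\mathbb C^n$ specifies a mode. Let $\psi_u$ be the state with $k$ photons in that mode and none in the modes orthogonal to it. Let $B_u$ project onto the states with at most $r$ photons in total in the orthogonal modes. It commutes with $\hat n$, and it has rank $s_r$ on the $l$-photon subspace for every $l\ge r$.

The key property is
$$
B_uf=0\ \Longrightarrow\ B_uX_f=0. \tag{23}
$$
To see this, note that (9) is covariant under unitary changes of coordinates, so we may take $u$ to be the first mode. Then $B_uf=0$ says that every monomial of $f$ has degree greater than $r$ in $z_2,\dots,z_n$. Both dilation and multiplication preserve this property.

*Codewords.* Draw $u_1,\dots,u_M$ independently and uniformly from the unit sphere. Within the $k$-photon subspace, let $V_m$ be the span of the ranges of the projectors $B_{u_{m'}}$ with $m'\ne m$. Its dimension is at most $Ms_r<s_k$, and it is independent of $u_m$.

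Let $f_m$ be the normalized projection of $\psi_{u_m}$ onto the orthogonal complement of $V_m$ in the $k$-photon subspace. If that projection vanishes, take any unit vector in this complement. The unitary group acts irreducibly on the $k$-photon subspace, so $\mathbb E|\psi_u\rangle\langle\psi_u|=I/s_k$ there. Writing $P_{V_m}$ for the projector onto $V_m$, we get
$$
\mathbb E\,\tfrac12\big\||f_m\rangle\langle f_m|-|\psi_{u_m}\rangle\langle\psi_{u_m}|\big\|_1=\mathbb E\|P_{V_m}\psi_{u_m}\|\le\sqrt\mu . \tag{24}
$$
By (23), every decoder with $\Lambda_m=B_{u_m}\Lambda_mB_{u_m}$ is unambiguous for these codewords.

*Decoder.* In coordinates adapted to $u$, the state $\mathcal A(\psi_u)$ is diagonal in the number basis and is thermal in the $n-1$ orthogonal modes. So it commutes with $B_u$ and $\hat n$, and $\operatorname{Tr}\{B_u\mathcal A(\psi_u)\}=\beta$.

Write $\mathcal A(\psi_u)=\bigoplus_{l\ge k}\pi_l\sigma_{u,l}$, where $\sigma_{u,l}$ is an $l$-photon state. Neither $\pi_l$ nor $\beta_l=\operatorname{Tr}\{B_u\sigma_{u,l}\}$ depends on $u$, and irreducibility gives $\mathbb E\,\sigma_{u,l}=I/s_l$. Since $s_l\ge s_k$, Lemma 3 applies on each $l$-photon subspace with the same $\mu$. The direct sum of the resulting decoders satisfies
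$$
\mathbb E\operatorname{Tr}\{\Lambda_m\mathcal A(\psi_{u_m})\}\ge\frac{\sum_l\pi_l\beta_l^2}{(1+\sqrt\mu)^2}\ge\frac{\beta^2}{(1+\sqrt\mu)^2}.
$$
Together with (24), this proves (22) in expectation, and hence for some realization.

The capacity bound is trivial for $N\le c$. For $N>c$, take $k=\lceil nN\rceil$ and $r=\lceil n(c+\delta)\rceil$ with $\delta>0$ small. Then $\beta\to1$, and $\mu\to0$ at every rate below $g(N)-g(c+\delta)$. ∎

### B. Low photon number

At low photon number we use pulse-position modulation with a separate test in each slot, as is standard in the theory of capacity per unit cost [19], [20].

Under the strict cutoff, our receiver will certify that slots are *empty*, using the fact that an amplifier never removes photons. Under the occupation constraint, it will instead certify that a slot is *occupied*. That is impossible if the empty slots contain the vacuum. It becomes possible when they contain the vacuum with a very faint admixture of one number state.

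**Lemma 4.** *Let $n=1$. For all large $k$ there are an integer $j=O(k)$, an amplitude $\omega>0$, and a projector $Q$ such that the state $\phi=(|0\rangle+\omega|j\rangle)/\sqrt{1+\omega^2}$ satisfies*
$$
\operatorname{Tr}\{Q\mathcal A(\phi)\}=0 .
$$
*Moreover, as $k\to\infty$,*
$$
\operatorname{Tr}\{Q\mathcal A(|k\rangle\langle k|)\}\to1,\qquad\log\frac1{\omega^2}=Gk\log\frac1x+O(k^{2/3}).
$$

*Proof.* Choose
$$
t=\lfloor k^{2/3}\rfloor,\qquad l_0=\lfloor Gk\rfloor-2t,\qquad j=\lfloor l_0/c\rfloor,\qquad\omega^2=G^j\Big/\binom{l_0+j}j .
$$
Since $j/(l_0+j)=1/G+O(1/k)$, Stirling's formula gives
$$
\log\binom{l_0+j}j=j\log G+l_0\log\frac1x+O(\log k).
$$
This proves the estimate for $\omega$.

Let $Q$ project onto the kernel of $\mathcal A(\phi)$. By (9), this kernel is the orthogonal complement of the vectors
$$
|l\rangle+a_l|l+j\rangle\quad(l\ge0),\qquad a_l=\omega\,G^{-j/2}\binom{l+j}j^{1/2}. \tag{25}
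$$
We have $a_{l_0}=1$ and $a_{l+1}^2/a_l^2=1+j/(l+1)$. Put $A=[1+j/(l_0+j)]^{t/2}$, which tends to infinity with $k$. Then $a_l\ge A$ for $l\ge l_0+t$, and $a_l\le1/A$ for $l\le l_0-t$.

Fix $l\in[l_0+t,\,l_0+j-t]$. Define a vector
$$
v=\sum_{i\in\mathbb Z:\ l+ij\ge0}v_i\,|l+ij\rangle\qquad\text{by}\qquad v_0=1,\quad v_i+a_{l+ij}\,v_{i+1}=0 .
$$
It is orthogonal to every vector in (25). The bounds on the coefficients $a_l$ give $|v_i|\le A^{-|i|}$. Therefore
$$
\langle l|Q|l\rangle\ge\frac1{\|v\|^2}\ge\frac{A^2-1}{A^2+1}.
$$
The state $\mathcal A(|k\rangle\langle k|)$ is diagonal in the number basis, with mean $Gk+c$ and variance $Gc(k+1)$. By Chebyshev's inequality, its photon number lies in $[l_0+t,\,l_0+j-t]$ with probability tending to one. ∎

**Theorem 4.** *For the quantum-limited amplifier,*
$$
\liminf_{N\to0}\frac{C_u^0(N)}N\ge\log\frac G{G-1},\qquad\liminf_{N\to0}\frac{C_u(N)}N\ge G\log\frac G{G-1}.
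$$
*The second bound is attained by codes for which $\delta_1$ decays exponentially in $n$.*

*Proof.* Fix a large $k$. A frame consists of $M_0$ modes, one of which carries the number state $|k\rangle$. In both constructions below, the receiver learns the position of this pulse with some probability $p_k$, reports an erasure otherwise, and never reports a wrong position.

Over $L$ frames we use an outer code for the resulting $M_0$-ary erasure channel. We announce a message only if exactly one codeword agrees with the unerased symbols, so the decoder is unambiguous. A uniformly random outer code succeeds with probability tending to one at every rate below $p_k\log M_0$ per frame.

In both cases we will have $L\le nN/k$, so the frames fit into $n$ modes whenever $N\le k/M_0$. Unused modes are left in the vacuum.

*Strict cutoff.* Put the vacuum in the empty slots, and take $M_0=\lfloor x^{-k}/k\rfloor$ and $L=\lfloor nN/k\rfloor$. The receiver counts photons and reports a position if exactly one slot contains at least $k$ of them. The occupied slot always does, and each empty slot does so with probability $x^k$. Hence $p_k\ge1-1/k$, and
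$$
\liminf_{N\to0}\frac{C_u^0(N)}N\ge\frac{p_k\log M_0}k\ \xrightarrow[k\to\infty]{}\ \log\frac1x .
$$

*Occupation constraint.* Put the state $\phi$ of Lemma 4 in the empty slots, and take $M_0=\lfloor1/(k\omega^2)\rfloor$. The receiver measures $\{Q,I-Q\}$ in each slot. Only the occupied slot can give the outcome $Q$, and it does so with probability $p_k\to1$.

For every message, the input photon numbers of the frames are independent and identically distributed. They are bounded, and their mean is at most $k+jM_0\omega^2\le k+j/k$. Take $L=\lfloor nN/(k+j/k+1)\rfloor$. By Hoeffding's inequality, $\delta_1$ decays exponentially in $n$. Since $j=O(k)$,
$$
\liminf_{N\to0}\frac{C_u(N)}N\ge\frac{p_k\log M_0}{k+j/k+1}\ \xrightarrow[k\to\infty]{}\ G\log\frac1x .
$$
This proves the second bound. ∎

### C. The unambiguous capacities

It remains to choose $\varepsilon$ in Theorem 2 and compare the bounds.

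**Corollary 1.** *Fix $G>1$. The quantum-limited amplifier of gain $G$ has the following properties.*

1. *For every $N>0$, the bounds (2) hold. They differ by at most $\log2$, and $C_u^0(N)<C(N)$.*

2. *As $N\to\infty$,*
$$
g(N)-g(G-1)\le C_u^0(N)\le C_u(N)\le g(N)-g(G-1)+O(N^{-1/3}\log N),
$$
*with an implied constant that depends on $G$. In particular, (3) holds.*

3. *As $N\to0$,*
$$
\frac{C_u^0(N)}N\to\log\frac G{G-1},\qquad\frac{C_u(N)}N\to G\log\frac G{G-1}.
$$
*In particular, (4) holds.*

*Proof.* The bounds (2) are Theorems 1 and 3. Their difference is $g(N+c)-g(\max\{N,c\})$. This is at most $\log2$, because $g'(y)=\log(1+1/y)\le1/y$. The strict inequality follows from $N+c<GN+c$.

For the second statement, take $\varepsilon=N^{-1/3}$ in Theorem 2. Then
$$
E=cN(1+O(\varepsilon)),\qquad\log\lambda=\varepsilon c\,(1+O(\varepsilon)),\qquad c_\varepsilon=c+O(\varepsilon).
$$
Therefore
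$$
N_\varepsilon=N(1+O(\varepsilon))+O\big(\varepsilon^{-2}\log(1/\varepsilon)\big)=N\big(1+O(N^{-1/3}\log N)\big).
$$
This gives the upper bound, and Theorem 3 gives the lower bound. Since $g(GN+c)-g(N)\to\log G$, we obtain (3).

For the third statement, note that $g'(c)=\log(G/c)$. By concavity of $g$, Theorem 1 gives $C_u^0(N)\le Ng'(c)$, and (8) gives $C_u(N)\le GNg'(c)$. Theorem 4 matches both bounds as $N\to0$. Finally, $C(N)/N\to Gg'(c)$, which gives (4). ∎

## V. Conclusion

A quantum-limited amplifier supports communication in which the receiver is never wrong, although all of its outputs are mixed and Gaussian codewords achieve nothing. We determined the cost of this guarantee in both limits of the photon number. With many photons per mode it is $\log G$, under either constraint. With few photons there is no first-order cost under the occupation constraint, while a strict cutoff divides the rate by $G$. These results concern the ideal amplifier and exactly zero error. Any excess Gaussian noise reduces both unambiguous capacities to zero.

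We have not found the exact value of $C_u(N)$ or $C_u^0(N)$ at any fixed $N>0$. In particular, we do not know whether $C_u(N)=C(N)$ on a whole interval of small $N$, or whether the upper bound in (2) is ever attained. It would also be interesting to know how the optimal rate passes from $C_u$ to $C_u^0$ as $\delta_1(n)$ is required to decay faster.
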